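\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Passes, Memory and Thresholds in Streaming Selection\\ for Restricted Strongly Concave Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the selection of $m$ out of $n$ streamed elements, with non-negative weights, when the objective is restricted strongly concave with parameter $c$ and restricted smooth with parameters $C_1\le\dots\le C_m$. Greedy selection attains a ratio of order $c/C_1$ in $m$ passes. The one-pass algorithm ProtoBasic of Gurumoorthy and Dhurandhar attains $c/C_m$, which can be $m$ times smaller. We determine what it costs to close this gap. For $p\le m$ passes and $s$ stored elements, with $m^6\le s\le n/m^4$, the best possible ratio is
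\[
\Theta\left(\min\left\{\frac{c}{C_1},\ \frac{p^2c}{C_{\lceil m/p\rceil}},\ \frac{p^3c}{\Lambda^2C_m}\right\}\right),
\qquad \Lambda=\min\left\{p,\frac{\ln n}{\ln s}\right\}.
\]
The hidden constants are universal, and the formula holds for every admissible sequence $(C_k)$. One algorithm attains it without knowing any of the curvature parameters. In particular, with memory independent of $n$, matching the order of the greedy guarantee takes $\Theta(C_m/C_1)$ passes. We also find the worst-case ratio of ProtoStream, the threshold method proposed as an improvement of ProtoBasic. It is $\Theta(c/(C_m\log^2m))$, and it tends to zero even on quadratics whose condition number is fixed arbitrarily close to one.
\end{abstract}

\section{Introduction}

Prototype selection and sparse regression both ask for a vector $w$ with few non-zero entries that makes a concave score $l(w)$ large. The guarantees for such problems compare a lower bound $c$ on the curvature of $l$ with an upper bound $C_k$ on its curvature along $k$-sparse directions. Which $k$ appears matters a great deal. For a normalized kernel $C_1=1$, whereas $C_m$ is of order $m$ as soon as the data contain $m$ mutually similar points.

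Greedy selection needs only $C_1$ \cite{weaksub}, but it reads the data $m$ times. Gurumoorthy and Dhurandhar \cite{source} showed that one pass in any order suffices for the ratio $c/C_m$. Their algorithm ProtoBasic keeps the $m$ largest partial derivatives at the origin. They also proposed a threshold algorithm, ProtoStream, which performed better in their main experiments. They observed that it attains $c/C_1$ if a suitably high threshold happens to collect $m$ elements, and gave no guarantee otherwise. This suggests the question we answer here: \emph{what does it cost a streaming algorithm to replace $C_m$ by $C_1$?}

Our main result, Theorem~\ref{thm:main}, gives the optimal ratio as a joint function of the passes, the memory and the whole sequence $C_1,\dots,C_m$. No logarithmic factors are lost. The algorithm, which we call ProtoPool, applies the gradient threshold to a pool of candidates between passes. Three families of hard objectives match the three terms of its guarantee. The first two are quadratic. The third accounts for the dependence on memory, and is built from a nested smooth minimum whose curvature does not grow with the depth of the nesting.

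We then return to ProtoStream. We prove an unconditional guarantee for it and show that this guarantee is tight (Theorems~\ref{thm:psgood} and~\ref{thm:psbad}). In the worst case, thresholding on arrival does not remove $C_m$, and it loses a further factor of $\log^2m$ relative to ProtoBasic.

\section{Preliminaries}

Let $[n]=\{1,\dots,n\}$ and $2\le m\le n$. For a vector $v$, we write $v^+$ for its positive part, $v_B$ for its restriction to $B$, and $\|v\|$ for its Euclidean norm. The objective $l:\R^n_+\to\R$ is continuously differentiable, with $l(0)=0$ and partial derivatives $\nabla l_j$.

\begin{definition}[RSC and RSM]
Put $\Delta(x,y)=l(x)+\ip{\nabla l(x)}{y-x}-l(y)$. The function $l$ is restricted strongly concave (RSC) with parameter $c$ if $\Delta(x,y)\ge\frac c2\|y-x\|^2$ for all $m$-sparse $x,y\ge0$. It is restricted smooth (RSM) with parameters $C_1,\dots,C_m$ if $\Delta(x,y)\le\frac{C_k}2\|y-x\|^2$ whenever $x,y\ge0$ and $\|y-x\|_0\le k$.
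\end{definition}

These are the parameters $c_m$ and $\tilde C_k$ of \cite{source}. We always assume $0<c\le C_1\le\dots\le C_m$.

\begin{definition}[Admissible profile]
The profile $(c,C_1,\dots,C_m)$ is admissible if the numbers $b_k=C_k-c$ satisfy $b_k\le\lceil k/j\rceil\, b_j$ for all $j\le k\le m$.
\end{definition}

The best constants of a quadratic objective $w^T\mu-\frac12w^TKw$ are always admissible. Indeed, $K-cI$ defines a seminorm on any $m$ coordinates, and a $k$-sparse vector splits into $\lceil k/j\rceil$ disjoint $j$-sparse pieces. Admissibility is needed only for the impossibility results. It implies
\begin{equation}\label{eq:adm}
C_k\le\lceil k/j\rceil C_j\quad(j\le k),\qquad\qquad b_j\ge\frac{\min\{j,k\}}{2k}\,b_k\quad(j,k\in[m]).
\end{equation}

\section{Problem Statement}

For $|S|\le m$, let $\zeta^{(S)}$ be the unique maximizer of $l$ over non-negative vectors supported in $S$, and let $f(S)=l(\zeta^{(S)})$. The optimality conditions give
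\begin{equation}\label{eq:kkt}
\nabla l_j(\zeta^{(S)})\le0\quad(j\in S),\qquad\qquad \ip{\nabla l(\zeta^{(S)})}{\zeta^{(S)}}=0.
\end{equation}
Fix a set $O$ maximizing $f$ subject to $|O|\le m$. Write $\OPT=f(O)$, $w^*=\zeta^{(O)}$ and $G=\max_j\nabla l_j(0)$. If $G\le0$ then $\OPT=0$, so we assume $G>0$.

The elements arrive in an adversarial order, which is repeated in each of $p\le m$ passes. An algorithm with memory $s$ holds at most $s$ elements at a time, including the arriving one. It can reacquire a discarded element only when that element arrives again. It may query $l$ and its partial derivatives on the coordinates it holds. The impossibility results allow it to learn the entire restriction of $l$ to those coordinates, and to keep unlimited notes. Models that count stored elements are standard in streaming subset selection \cite{weakstream,hkmy}.

An algorithm has \emph{ratio} $\rho$ for a profile if, for every objective with that profile and every order, it outputs with probability at least $2/3$ a set $S$ with $|S|\le m$ and $f(S)\ge\rho\,\OPT$. We seek the best ratio. It will be expressed through
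\[
\Phi(\Lambda)=\min\left\{\frac{c}{C_1},\ \frac{p^2c}{C_{\lceil m/p\rceil}},\ \frac{p^3c}{\Lambda^2C_m}\right\}.
\]

\section{Related Work}

The offline guarantees of order $c/C_1$ come from the submodularity ratio \cite{daskempe,weaksub}. Gradient-based selection with non-negative weights was studied in \cite{proto}. Elenberg et al.\ \cite{weakstream} gave the algorithm Streak for weakly submodular functions in random order. They ruled out a constant one-pass ratio in adversarial order and left multiple passes open. For RSC and RSM objectives in adversarial order, we know of no earlier small-memory guarantee between the one-pass ratio $c/C_m$ of \cite{source} and the $m$-pass greedy ratio.

Several neighbouring results concern other models. Qian and Singer \cite{qs} use $O(\log n)$ adaptive rounds, with a ratio that depends on the full restricted condition number. Khanna et al.\ \cite{khanna} study distributed and stochastic greedy selection. Lin, Mirrokni and Woodruff \cite{lmw} prove a conditional offline barrier, in terms of the condition number, for sparse least squares with a relaxed support size. For submodular objectives one pass already gives a constant ratio \cite{sieve}, and recent multi-pass work concerns the value of that constant \cite{matroid}.

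Our proofs use ideas from several sources. The reweighting in ProtoPool is Clarkson's \cite{clarkson}, with the large multiplier used for streaming by Assadi, Karpov and Zhang \cite{akz}. Its analysis is a sample compression argument \cite{fw}. The grid of thresholds follows \cite{sieve,source}. Cubic trade-offs arise from width reduction \cite{ckmst} and from ball acceleration. In particular, Carmon et al.\ \cite{ball} minimize the maximum of $n$ Lipschitz losses in about $(\varepsilon^{-1}\log n)^{2/3}$ data passes, up to logarithmic factors, which suggested the exponents here.

Our second hard family is built on Nesterov's chain quadratic \cite{nesterov}. The third is related to the smoothed maxima of Guzm\'an and Nemirovski \cite{gn}. Hiding useful elements until their partners arrive is the idea of \cite{weakstream}. The analysis of ProtoStream adapts the Rademacher--Menshov chaining argument and the Hilbert matrix example that shows its sharpness \cite{ks,kp}.

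\section{Methods and Results}

We describe ProtoPool and its guarantee, give the matching impossibility results, and then analyze ProtoStream. Appendix~\ref{sec:proofs} contains the full proofs.

\subsection{Algorithmic Description for ProtoPool}

Given a threshold $\lambda>0$, we say that element $j$ \emph{violates} a point $x$ if $\nabla l_j(x)>\lambda$. In each pass, Algorithm~\ref{alg:pool} collects two kinds of candidates. It keeps the $m$ largest derivatives at the current solution, and retains these permanently. It also draws a sample that favours frequent past violators. After the pass, it adds violators from this pool to the solution until none remains or the budget is spent.

\begin{algorithm}[t]
\caption{ProtoPool, one copy}\label{alg:pool}
\begin{algorithmic}
\STATE \textbf{Input:} sparsity $m$, passes $p$, multiplier $q\ge2$, sample size $N$, threshold $\lambda$
\STATE $S_1=\emptyset$, $x_1=0$
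\FOR{$t=1,\dots,p$}
\STATE For each arriving $j$, compute $\nabla l_j(x_t)$ and $v_t(j)=|\{u:2\le u\le t,\ j\text{ violates }x_u\}|$
\STATE Keep the set $T_t$ of $m$ elements with largest $\nabla l_j(x_t)$, breaking ties by arrival
\STATE Keep $N$ independent samples $R_t$, drawing $j$ with probability proportional to $q^{v_t(j)}$
\STATE After the pass, set $W_t=T_1\cup\dots\cup T_t\cup R_t$ and $S=S_t$
\WHILE{$|S|<m$ and some element of $W_t$ violates $\zeta^{(S)}$}
\STATE Add to $S$ an element $j\in W_t$ with largest $\nabla l_j(\zeta^{(S)})$
\ENDWHILE
\STATE $S_{t+1}=S$, $x_{t+1}=\zeta^{(S)}$; discard the samples that are not otherwise stored
\ENDFOR
\RETURN $S_{p+1}$, $x_{p+1}$
\end{algorithmic}
\end{algorithm}

The samples are maintained by weighted reservoir sampling. The counts $v_t(j)$ are recomputed on arrival from $x_2,\dots,x_t$, which are all supported in $S_t$. The first pass does not use $\lambda$, and it reveals $G$. ProtoPool then runs one copy for each value
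\[
\lambda^2=2^{-i}G^2/16,\qquad i=0,1,\dots,\lceil\log_2m\rceil,
\]
and returns the best result. It refits the weights $O(m\log m)$ times in total.

\subsection{Theoretical Guarantees}

Parts (b) and (c) of the first lemma are cases of Lemmas 5.2 and 5.1 of \cite{source}.

\begin{lemma}\label{lem:basic}
\emph{(a)} $\|w^*\|^2\le2\OPT/c$. \emph{(b)} $2c\,\OPT\le\|\nabla l(0)_O^+\|^2\le mG^2$. \emph{(c)} If $|S|<m$, then $f(S\cup\{j\})-f(S)\ge(\nabla l_j(\zeta^{(S)})^+)^2/(2C_1)$.
\end{lemma}

The next lemma says that derivatives can drop only if the objective rises. It applies to any set $B$ of coordinates, selected or not.

\begin{lemma}[Drop in the gradient]\label{lem:drop}
Let $S\subseteq S'$ with $|S|\le m/2$ and $|S'|\le m$. If $|B|\le k\le m$, then
\[
\big\|\big(\nabla l(\zeta^{(S)})-\nabla l(\zeta^{(S')})\big)^+_B\big\|^2\le4C_k\,\big(f(S')-f(S)\big).
\]
\end{lemma}
\begin{proof}[Proof Sketch]
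Move $\zeta^{(S)}$ along $B$. Bound the new value below by RSM and above by the tangent plane at $\zeta^{(S')}$.
\end{proof}

\begin{lemma}[Few violations]\label{lem:few}
Let $N=\lceil10qpm\ln(2qpm)\rceil$ and fix $\lambda$. With probability at least $2/3$, either $|S_{p+1}|=m$ or every element violates at most $1+\log_q(en)$ of the points $x_1,\dots,x_p$.
\end{lemma}
\begin{proof}[Proof Sketch]
Each new solution is described by at most $m$ pool elements and is violated by no sample. Its violators therefore have little weight, and the total weight stays below $en$.
\end{proof}

\begin{theorem}[Guarantee for ProtoPool]\label{thm:alg}
With $N$ as in Lemma~\ref{lem:few}, ProtoPool stores $O(qpm\log m\,\log(qpm))$ elements and has ratio $2^{-15}\Phi(\Lambda_q)$, where $\Lambda_q=\min\{p,1+\log_q(en)\}$. With $N=0$ it is deterministic, stores $O(pm\log m)$ elements, and has ratio
\[
2^{-15}\Phi(p)=2^{-15}\min\{c/C_1,\ pc/C_m\}.
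\]
\end{theorem}
\begin{proof}[Proof Sketch]
While the solution is poor, the violators in $O$ must account for much of $\OPT$ in every pass. Those in $T_t$ never violate again, so a typical pass has only $O(m/p)$ of them. The others have derivatives below the $m$-th largest, and each violates in at most $\Lambda_q$ passes. These two classes give the second and third terms of $\Phi$.
\end{proof}

\subsection{Impossibility Results}

All three hard families have a common form. The stream consists of a part $V_1$ followed by a part $V_0$. For $r\in[2p]$, \emph{phase} $r$ is the traversal of $V_{r\bmod2}$ in pass $\lceil r/2\rceil$. There are $P\le m$ \emph{levels}. Level $t$ has $M=6m^2s$ pairwise disjoint candidate sets $E_{t,1},\dots,E_{t,M}\subseteq V_{t\bmod2}$. A secret $\sigma\in[M]^P$ marks the set $E_t=E_{t,\sigma_t}$ at each level, and determines the objective $l_\sigma$. We write $z_t=\sum_{j\in E_t}w_j$.

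\begin{lemma}[Hidden levels]\label{lem:hide}
Let $s\ge m$ and $I_1\subseteq\dots\subseteq I_{2p}\subseteq[P]$. Suppose that for each $r\in[2p]$ there is a function $l^r_\sigma$ with two properties:
\begin{enumerate}
\item it depends on $\sigma$ only through $(\sigma_t)_{t\in I_r}$;
\item it equals $l_\sigma$ at every $w\ge0$ that vanishes on all $E_t$ with $t\notin I_r$ and $t\not\equiv r\pmod2$.
\end{enumerate}
Then for every $p$-pass algorithm with memory $s$ there is a $\sigma$ such that, with probability at least $1/2$, the output misses every $E_t$ with $t\notin I_{2p}$.
\end{lemma}
\begin{proof}[Proof Sketch]
Answer the queries of phase $r$ using $l^r_\sigma$. The algorithm can notice the substitution only if it enters a phase holding an element of a marked set about which it knows nothing.
\end{proof}

\begin{theorem}[Three barriers]\label{thm:hard}
Let $m\ge6$, $m^6\le s\le n/m^4$ and $\Lambda=\min\{p,\ln n/\ln s\}$. For every admissible profile, the ratio $\rho$ of a $p$-pass algorithm with memory $s$ satisfies
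\[
\text{\emph{(i)}}\ \ \rho\le\frac{4c}{C_1},\qquad
\text{\emph{(ii)}}\ \ \rho\le\frac{576\,p^2c}{C_{\lceil m/p\rceil}},\qquad
\text{\emph{(iii)}}\ \ \rho\le\frac{28800\,p^3c}{\Lambda^2C_m}.
\]
Bounds \emph{(i)} and \emph{(ii)} hold even if the objective is promised to be $w^T\mu-\frac12w^TKw$ with $K\succeq cI$.
\end{theorem}
\begin{proof}[Proof Sketch]
For (i), hide pairs of elements whose curvatures cancel. For (ii), hide a chain of $2p+1$ groups, of which each phase reveals one. For (iii), let each element carry guesses for about $\Lambda$ levels, so that the optimum needs only about $p/\Lambda$ groups. A nested smooth minimum masks all levels beyond the first one that is not matched.
\end{proof}

\begin{theorem}[Optimal trade-off]\label{thm:main}
There is a universal constant $m_0$ with the following property. For $m\ge m_0$, $1\le p\le m$, $m^6\le s\le n/m^4$ and every admissible profile, the best ratio of a $p$-pass algorithm with memory $s$ is within universal constant factors of $\Phi(\Lambda)$, where $\Lambda=\min\{p,\ln n/\ln s\}$.
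\end{theorem}
\begin{proof}[Proof Sketch]
Combine Theorem~\ref{thm:hard} with Theorem~\ref{thm:alg} for $q=\sqrt s$.
\end{proof}

Three cases illustrate the formula.

\emph{Memory independent of $n$.} This is the setting of \cite{source}. For large $n$ we have $\Lambda=p$, so the best ratio is $\Theta(\min\{c/C_1,pc/C_m\})$. Passes help only linearly, and the deterministic version of ProtoPool is optimal. Take $C_k=(k+1)c$. The hard objectives are then $c$-strongly concave everywhere, so their submodularity ratio is at least $1/2$ by \cite[Lemma 5.4]{source}. A constant ratio nevertheless needs $\Omega(m)$ passes. This addresses the multi-pass question of \cite{weakstream} for such memory.

\emph{Memory $n^{\Omega(1)}$.} Now $\Lambda=O(1)$. Since $C_m\le pC_{\lceil m/p\rceil}$, the best ratio is $\Theta(\min\{c/C_1,\,p^2c/C_{\lceil m/p\rceil}\})$, and it is the same for quadratic objectives. Only the smoothness along $\lceil m/p\rceil$ coordinates is relevant.

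\emph{The fastest growing profile.} If $C_k=\Theta(kC_1)$, the number of passes needed to reach order $c/C_1$ is
\[
\Theta\big(\min\{m,\ m^{1/3}(\ln n/\ln s)^{2/3}\}\big).
\]

\subsection{Worst-Case Ratio of ProtoStream}

ProtoStream \cite{source} uses a geometric grid of values $\tau\in[G^2/(2m),\,mG^2/2]$ with ratio $1+\epsilon\le2$. For each $\tau$ it starts from $S=\emptyset$, and appends an arriving $j$ if $|S|<m$ and $\nabla l_j(\zeta^{(S)})\ge\sqrt{2\tau/m}$. It returns the best of these sets and of a singleton attaining $G$. As explained in \cite{source}, the grid can be maintained during the pass without changing the runs that survive to the end.

\begin{theorem}[Guarantee for ProtoStream]\label{thm:psgood}
For every RSC and RSM objective and every order, ProtoStream returns a set of value at least $\dfrac{c\,\OPT}{16\,C_m(\log_2m)^2}$.
\end{theorem}
\begin{proof}[Proof Sketch]
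The derivative of each optimal element falls below the threshold at some time, but these times differ. Split each time interval into dyadic pieces and apply Lemma~\ref{lem:drop} at each scale.
\end{proof}

\begin{theorem}[The logarithmic loss is real]\label{thm:psbad}
Let $0<c<C$ and $\delta=\min\{\frac13,\frac{C-c}{C+c}\}$. For all $m$ sufficiently large in terms of $\delta$, there is an objective $w^T\mu-\frac12w^TKw$ with $cI\preceq K\preceq CI$, and an order, for which ProtoStream returns value
\[
O\left(\frac{c}{\delta^2\,C\log^2m}\right)\OPT.
\]
The same bound holds for Streak applied to $f$.
\end{theorem}
\begin{proof}[Proof Sketch]
Interleave $O(m/(\delta\log m)^2)$ orthogonal baits with the good elements, and couple the two kinds through the Hilbert matrix. The coupling has small norm. Yet the part of it that involves only earlier baits makes every good element's derivative non-positive on arrival.
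\end{proof}

Thus, in terms of $c$ and $C_m\ge2c$, the worst-case ratio of ProtoStream is $\Theta(c/(C_m\log^2m))$. For any fixed $C_m/c>1$ it is $\Theta(1/\log^2m)$.

\section{Discussion}

We have determined, up to universal constants, how passes and memory buy the improvement from $C_m$ to $C_1$. We have also shown that ProtoStream, despite its performance in \cite{source}, is worse than ProtoBasic in the worst case. Running both and keeping the better set restores the ratio $c/C_m$.

The results have limits. The constants are not optimized, and we have run no experiments. The impossibility results count stored elements rather than bits. The third hard family is not quadratic, so the optimal ratio for quadratics is not settled here when $n$ is superpolynomial in $s$. Finally, our hard matrices have negative entries, and kernels with non-negative entries may allow more.

\appendix
\section{Proofs}\label{sec:proofs}

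\subsection{Proof of Lemma~\ref{lem:basic}}
By \eqref{eq:kkt}, $\Delta(w^*,0)=\OPT$, so RSC gives (a). RSC at the pair $(0,w^*)$ gives
\[
\OPT\le\ip{\nabla l(0)}{w^*}-\tfrac c2\|w^*\|^2\le\|\nabla l(0)_O^+\|^2/(2c),
\]
which is (b). For (c), increase coordinate $j$ of $\zeta^{(S)}$ by $\nabla l_j(\zeta^{(S)})^+/C_1$ and apply RSM. \qed

\subsection{Proof of Lemma~\ref{lem:drop}}
Write $x=\zeta^{(S)}$ and $x'=\zeta^{(S')}$. First suppose $|B|\le\lceil k/2\rceil$. Let $d=(\nabla l(x)-\nabla l(x'))_B^+/C_k$, extended by zero outside $B$. The vector $x+d$ is non-negative and has at most $\lfloor m/2\rfloor+\lceil m/2\rceil=m$ non-zero entries. RSM at $x$ and RSC at $x'$ give
\[
l(x)+\ip{\nabla l(x)}{d}-\tfrac{C_k}2\|d\|^2\le l(x+d)\le l(x')+\ip{\nabla l(x')}{x+d-x'}.
\]
By \eqref{eq:kkt} and $S\subseteq S'$, we have $\ip{\nabla l(x')}{x-x'}\le0$. Hence
\[
f(S')-f(S)\ge\ip{\nabla l(x)-\nabla l(x')}{d}-\tfrac{C_k}2\|d\|^2
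=\frac{\|(\nabla l(x)-\nabla l(x'))_B^+\|^2}{2C_k}.
\]
For general $B$, split it into two sets of size at most $\lceil k/2\rceil$ and add the two bounds. \qed

\subsection{Proof of Lemma~\ref{lem:few}}
Condition on the history before pass $t$. This fixes $S_t$, the sets $T_1,\dots,T_t$, and the weights $q^{v_t(j)}$. Let $Z_t$ be the total weight. A \emph{slot} is an element of $T_1\cup\dots\cup T_t$ or one of the $N$ sample positions. For a set $J$ of at most $m$ slots, let $S_J$ consist of $S_t$ and the elements in those slots. Call $J$ \emph{bad} if $|S_J|\le m$, the violators of $\zeta^{(S_J)}$ have weight greater than $Z_t/(qp)$, and no sample outside $J$ is such a violator.

Given the samples in $J$, the others remain independent. So $J$ is bad with probability at most $e^{-(N-m)/(qp)}$. There are at most $(pm+N+1)^m$ choices of $J$. With $u=2qpm\ge4$, we have $pm+N+1\le u^3$ and $(N-m)/(qp)\ge9m\ln u$. The probability that any pass has a bad set is therefore at most $pu^{-6m}<1/3$.

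Suppose that no pass has a bad set and that $|S_{p+1}|<m$. Then each while loop ends with no violator in the pool. Since $S_{t+1}=S_J$ for some $J$, the violators of $x_{t+1}$ have weight at most $Z_t/(qp)$. Thus $Z_{t+1}\le(1+1/p)Z_t$. As $Z_1=n$, we obtain $q^{v_p(j)}\le Z_p\le en$ for every $j$. The count $v_p(j)$ omits only the point $x_1$. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}
Each of the $O(\log m)$ copies stores at most $m+pm+N$ elements, which gives the memory bounds.

\emph{Choice of a copy.} Every threshold is below $G$, so every copy first adds an element attaining $G$. By Lemma~\ref{lem:basic}(c), its value is at least $G^2/(2C_1)$. This suffices if $c\,\OPT\le G^2/2$. Otherwise, Lemma~\ref{lem:basic}(b) shows that $c\,\OPT/(8m)$ lies between $G^2/(16m)$ and $G^2/16$. So some copy has
\[
\frac{c\,\OPT}{16m}\le\lambda^2\le\frac{c\,\OPT}{8m}.
\]
This choice depends only on the instance. Fix that copy and let $A=f(S_{p+1})>0$. Lemma~\ref{lem:basic}(a) gives
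\begin{equation}\label{eq:l1}
\|w^*\|_1^2\le2m\,\OPT/c,\qquad\qquad\lambda\|w^*\|_1\le\OPT/2.
\end{equation}
Each addition gains at least $\lambda^2/(2C_1)$. If $|S_{p+1}|>m/2$, then $A\ge c\,\OPT/(64C_1)$ and we are done. We are also done if $A\ge\OPT/4$. So assume that $|S_{p+1}|\le m/2$ and $A<\OPT/4$. In particular, no element of $W_t$ violates $x_{t+1}$.

Assume also that each element violates at most $\Lambda'$ of the points $x_1,\dots,x_p$. This always holds for $\Lambda'=p$. When samples are drawn, Lemma~\ref{lem:few} allows $\Lambda'=\Lambda_q$, outside an event of probability at most $1/3$.

\emph{Bounds valid in every pass.} Define $h_{t,j}=(\nabla l_j(x_t)-\lambda)^+$ and $\delta_t=f(S_{t+1})-f(S_t)$. RSC, \eqref{eq:kkt} and \eqref{eq:l1} give
\[
\OPT\le l(x_t)+\ip{\nabla l(x_t)}{w^*}\le A+\OPT/2+\ip{h_t}{w^*},
\]
and therefore
\begin{equation}\label{eq:need}
\ip{h_t}{w^*}\ge\OPT/4.
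\end{equation}
For $j\in W_t$ we have $h_{t,j}\le(\nabla l_j(x_t)-\nabla l_j(x_{t+1}))^+$. Lemma~\ref{lem:drop} yields
\begin{equation}\label{eq:pool}
\|(h_t)_B\|^2\le4C_k\delta_t\qquad\text{for }B\subseteq W_t,\ |B|\le k\le m.
\end{equation}
Apply this with $B=T_t$. Since $T_t$ holds $m$ largest entries of $h_t$,
\begin{equation}\label{eq:outside}
h_{t,j}^2\le4C_m\delta_t/m\qquad\text{for }j\notin T_t.
\end{equation}

\emph{A typical pass.} Let $D_t=\{j\in O:h_{t,j}>0\}$ and $B_t=D_t\cap T_t$. An element of $T_t$ belongs to every later pool, so it violates no later point. Hence the sets $B_t$ are disjoint. Each element lies in at most $\Lambda'$ of the sets $D_t$. Consequently
\[
\sum_{t=1}^p\left(\frac{\delta_t}{A}+\frac{|B_t|}{m}+\frac{\|w^*_{B_t}\|^2}{\|w^*\|^2}+\frac{\|w^*_{D_t}\|_1}{\Lambda'\|w^*\|_1}\right)\le4.
\]
Choose $t$ for which all four terms are at most $4/p$, and put $k=\lceil m/p\rceil$. Splitting $B_t$ into four sets of size at most $k$ and using \eqref{eq:pool} gives $\|(h_t)_{B_t}\|^2\le64C_kA/p$. Also $\|w^*_{B_t}\|^2\le8\OPT/(cp)$. On $D_t\setminus B_t$, \eqref{eq:outside} gives $h_{t,j}^2\le16C_mA/(mp)$. By \eqref{eq:l1}, $\|w^*_{D_t}\|_1^2\le32\Lambda'^2m\,\OPT/(cp^2)$. Substituting these bounds into \eqref{eq:need},
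\[
\frac{\OPT}4\le\sqrt{\frac{512\,C_kA\,\OPT}{cp^2}}+\sqrt{\frac{512\,\Lambda'^2C_mA\,\OPT}{cp^3}}.
\]
One of the two terms is at least $\OPT/8$, so $A\ge2^{-15}\Phi(\Lambda')\OPT$. Finally, $\Phi(p)=\min\{c/C_1,pc/C_m\}$ because $p^2/C_k\ge p/C_m$. \qed

\subsection{Proof of Lemma~\ref{lem:hide}}
Fix the random choices of the algorithm and draw $\sigma$ uniformly. Consider the simulated run in which phase $r$ is answered using $l^r_\sigma$. If these answers would make the algorithm break the rules of the model, stop it with empty memory and empty output.

In the simulation, the set held at the start of phase $r$ is a function of $(\sigma_t)_{t\in I_r}$. It meets at most $s$ candidate sets of any level. So for $t\notin I_r$ it meets $E_t$ with probability at most $s/M$. Likewise, for $t\notin I_{2p}$ the output meets $E_t$ with probability at most $m/M$. The probability that any of these events occurs is at most
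\[
(2ps+m)P/M\le3m^2s/M=1/2.
\]

Suppose none occurs. Let $t\notin I_r$ and $t\not\equiv r\pmod 2$. No element of $E_t$ is held at the start of phase $r$, and none arrives during it. By property 2, the functions $l^r_\sigma$ and $l_\sigma$ have the same restriction to every set held in that phase. By induction, the real and simulated runs coincide, so the real output misses the stated sets. Averaging over the algorithm's random choices gives a fixed $\sigma$ as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}
The assumptions give $mM\le n$ and $mM\le s^2$. Each construction is padded to $n$ elements by appending elements, in no candidate set, to $V_0$. The event in Lemma~\ref{lem:hide} has probability at least $1/2$, so it intersects the algorithm's success event. It therefore suffices to bound $f(S)/\OPT$ for sets $S$ that miss the hidden levels.

Every objective below is $-\frac c2\|w\|^2$ plus a concave function, and so is RSC with parameter $c$. For RSM, we check that the concave part has curvature at most $b_j$ along $j$-sparse directions.

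\paragraph{(i) Hidden pairs.} Take $P=2\lfloor m/2\rfloor$, and let the candidate sets be distinct singletons. With $\beta=b_1/2$, define
\[
l_\sigma(w)=\sum_jw_j-\frac c2\|w\|^2-\frac\beta2\Big(\|w\|^2-2\sum_{i=1}^{P/2}z_{2i-1}z_{2i}\Big).
\]
The quadratic form in parentheses lies between $0$ and $2\|w\|^2$. Its contribution to the curvature is thus at most $b_1\le b_j$.

The products vanish if all odd marked elements, or all even ones, have weight zero. So Lemma~\ref{lem:hide} applies with $I_r=\emptyset$ and with $l^r_\sigma$ obtained by deleting the products. A set without marked elements has value at most $m/(2(c+\beta))\le m/C_1$. Weight $1/c$ on each marked element gives $\OPT\ge P/(2c)\ge m/(4c)$. This proves (i).

\medskip
If $m\le2p$, then \eqref{eq:adm} and $\Lambda\le p$ show that the last two terms of $\Phi(\Lambda)$ are at least $c/(2C_1)$. In that case (i) implies (ii) and (iii). From now on let $P=2p+1\le m$ and $I_r=[r]$. The hidden level is then $P$.

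\paragraph{(ii) A hidden chain.} Put $k=\lceil m/p\rceil$. We may assume $C_k\ge2c$, since otherwise the bound exceeds $1$. Thus $b_k\ge C_k/2$. Let $g=\lfloor m/P\rfloor$. Then $g\le k\le6g$, so $b_g\ge b_k/6\ge C_k/12$.

Take all $PM$ candidate sets disjoint and of size $g$, using at most $mM$ elements. Write $z_{t,i}=\sum_{j\in E_{t,i}}w_j$. Let $d_1=d_P=1$ and $d_t=2$ for the other levels. With $\beta=b_g/(8g)$, define
\[
l_\sigma(w)=z_1-\frac c2\|w\|^2-\frac\beta2Q(w),\qquad
Q(w)=\sum_{t,i}d_tz_{t,i}^2-2\sum_{t<P}z_tz_{t+1}.
\]
We can rewrite
\[
Q(w)=\sum_{t<P}(z_t-z_{t+1})^2+\sum_t\sum_{i\ne\sigma_t}d_tz_{t,i}^2.
\]
For a $j$-sparse $w$ with arbitrary signs, this gives $0\le Q(w)\le4\sum_{t,i}z_{t,i}^2\le4\min\{j,g\}\|w\|^2$. The added curvature is at most $4\beta\min\{j,g\}$, which is at most $b_j$ by \eqref{eq:adm}.

Obtain $l^r_\sigma$ by deleting the products $z_tz_{t+1}$ with $t\ge r$. What remains depends only on $\sigma_1,\dots,\sigma_r$. Each deleted product involves a level that is greater than $r$ and has parity opposite to $r$. So Lemma~\ref{lem:hide} applies.

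If $z_P=0$, Cauchy--Schwarz gives $Q(w)\ge z_1^2/(2p)$. Hence $l_\sigma(w)\le z_1-\beta z_1^2/(4p)\le p/\beta$. Weight $1/(cP)$ on each of the $Pg\le m$ marked elements makes $Q$ vanish, and gives $\OPT\ge g/(2cP)$. Therefore
\[
\rho\le\frac{2cPp}{\beta g}=\frac{16cPp}{b_g}\le\frac{576\,p^2c}{C_k}.
\]

\paragraph{(iii) A nested minimum.} As before, we may assume $C_m\ge2c$, so $b_m\ge C_m/2$. Let $a=\max\{1,\lfloor\Lambda/2\rfloor\}$. Then $\Lambda/3\le a\le p$. Moreover $mM^a\le n$. For $a=1$ this was noted above, and otherwise $mM^a\le s^{2a}\le s^\Lambda\le n$.

Partition the odd levels, and separately the even levels, into as few batches of size at most $a$ as possible. The number $F$ of batches satisfies $F\le P\le m$ and $F\le(2p+1)/a+2\le5p/a$. Let $g=\lfloor m/F\rfloor\ge m/(2F)$. For each batch $J$, create the elements
\[
(J,\alpha,i),\qquad\alpha\in[M]^J,\ i\in[g],
\]
and put them in the part of the stream given by the parity of $J$. This uses at most $FgM^a\le n$ elements. For $t\in J$, let $E_{t,u}=\{(J,\alpha,i):\alpha_t=u\}$. These sets are disjoint for a fixed $t$, as required.

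Put $\eta=8m/b_m$ and
\[
\theta(u)=\begin{cases}u,&u\le0,\\ \eta(1-e^{-u/\eta}),&u\ge0.\end{cases}
\]
This function is concave and continuously differentiable, with $\theta\le\eta$ and $\theta'(u)=e^{-u^+/\eta}\in(0,1]$. Define
\[
y_P=z_P,\qquad y_t=y_{t+1}+\theta(z_t-y_{t+1})\quad(t<P),\qquad l_\sigma(w)=y_1-\frac c2\|w\|^2.
\]

\emph{Concavity.} The map $(z,y)\mapsto y+\theta(z-y)$ is concave and non-decreasing in $y$. By downward induction, each $y_t$ is concave in $w$.

\emph{Smoothness.} Move $w$ along a line with $j$-sparse direction $v$, and use dots for derivatives along the line. Each $\dot z_t$ is constant, with $|\dot z_t|\le D:=\sqrt j\,\|v\|$. Let $\pi_t=\theta'(z_t-y_{t+1})$. Then
\[
\dot y_t=\pi_t\dot z_t+(1-\pi_t)\dot y_{t+1},
\]
so $|\dot y_t|\le D$ for all $t$. Since $\ln\theta'$ is $(1/\eta)$-Lipschitz, $\pi_t$ is Lipschitz and $|\dot\pi_t|\le2D\pi_t/\eta$ almost everywhere. By induction $\dot y_t$ is Lipschitz, and almost everywhere
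\[
|\ddot y_t|\le|\dot\pi_t|\,|\dot z_t-\dot y_{t+1}|+(1-\pi_t)|\ddot y_{t+1}|
\le\pi_t\frac{4D^2}{\eta}+(1-\pi_t)|\ddot y_{t+1}|.
\]
The right side is a convex combination, and $\ddot y_P=0$. Hence $|\ddot y_1|\le4D^2/\eta$, whatever the number of levels. The added curvature is at most $4j/\eta=jb_m/(2m)$, which is at most $b_j$ by \eqref{eq:adm}.

\emph{Masking.} For $w\ge0$ we have $y_t\ge\min\{z_t,y_{t+1}\}$, so all $y_t$ are non-negative. It follows that $z_t=0$ forces $y_t=0$. Let $l^r_\sigma$ be obtained by starting the recursion at $y_{r+1}=0$. It depends only on $\sigma_1,\dots,\sigma_r$, and it equals $l_\sigma$ whenever $w\ge0$ vanishes on $E_{r+1}$. So Lemma~\ref{lem:hide} applies.

\emph{The gap.} If $z_P=0$, then $l_\sigma(w)\le y_1\le2p\eta=16pm/b_m$. On the other hand, give weight $1/(cF)$ to each of the $Fg\le m$ elements $(J,\sigma|_J,i)$. All $z_t$, and hence all $y_t$, then equal $g/(cF)$. Thus
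\[
\OPT\ge\frac{g}{2cF}\ge\frac{m}{4cF^2}\ge\frac{ma^2}{100\,cp^2},
\qquad\text{and so}\qquad
\rho\le\frac{1600\,p^3c}{a^2b_m}\le\frac{28800\,p^3c}{\Lambda^2C_m}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Theorem~\ref{thm:hard} bounds every ratio by $28800\,\Phi(\Lambda)$. Conversely, run ProtoPool with $q=\sqrt s$. Since $pm\le s^{1/3}$, it stores $O(s^{5/6}\log^2s)$ elements. This is at most $s$ once $m_0$ is large enough. Also $1+\log_q(en)\le5\ln n/\ln s$, so $\Lambda_q\le5\Lambda$ and $\Phi(\Lambda_q)\ge\Phi(\Lambda)/25$. \qed

\subsection{Proof of Theorem~\ref{thm:psgood}}
If $c\,\OPT/8<G^2/(2m)$, the singleton has value at least $G^2/(2C_1)\ge c\,\OPT/(8C_1)$, which suffices. Otherwise, by Lemma~\ref{lem:basic}(b), the grid contains a value $\tau\in[c\,\OPT/8,\,c\,\OPT/4]$. Let $\lambda=\sqrt{2\tau/m}$. Let $\emptyset=S_0\subset\dots\subset S_r$ be the successive sets of this run, with $x_t=\zeta^{(S_t)}$ and $A=f(S_r)$.

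Each addition gains at least $\tau/(mC_1)$. So $r>m/2$ implies $A\ge c\,\OPT/(16C_1)$, which again suffices. Assume $r\le m/2$. Every $j\in O$ then has a time $t(j)\le r$ with $\nabla l_j(x_{t(j)})<\lambda$. For a rejected element use the time of rejection. For an accepted one use $t(j)=r$ and \eqref{eq:kkt}.

Put $D=\lfloor\log_2m\rfloor$, so that $r<2^D$. For $0\le i<D$ and $j\in O$, define $u_{i,j}\ge0$ by
\[
u_{i,j}^2=\sum_{a\ge0:\ (a+1)2^i\le r}\Big(\big(\nabla l_j(x_{a2^i})-\nabla l_j(x_{(a+1)2^i})\big)^+\Big)^2.
\]
Apply Lemma~\ref{lem:drop} with $B=O$ to each interval of length $2^i$. The gains telescope, so $\sum_{j\in O}u_{i,j}^2\le4C_mA$. The binary expansion of $t(j)$ splits $[0,t(j)]$ into such intervals, at most one of each length. Hence $\nabla l_j(0)^+\le\lambda+\sum_iu_{i,j}$. By Lemma~\ref{lem:basic}(b) and the triangle inequality,
\[
\sqrt{2c\,\OPT}\le\lambda\sqrt m+2D\sqrt{C_mA}\le\tfrac12\sqrt{2c\,\OPT}+2D\sqrt{C_mA}.
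\]
Thus $A\ge c\,\OPT/(8C_mD^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:psbad}}
Define $H_{it}=1/(i-t)$ for integers $i\ne t$, and $H_{ii}=0$. We use Hilbert's inequality \cite{mv}: every finite submatrix of $H$ has spectral norm at most $\pi$.

\emph{Construction.} Let $g=\lfloor(\delta\ln m/(2\pi))^2\rfloor$ and $W=\lfloor m/(2g)\rfloor$. Take $m$ large enough that $g\ge4$ and $W\ge\sqrt m$. There are two kinds of elements:
\begin{itemize}
\item $8W\le m$ \emph{baits} $(b,t)$, with $b\in\{1,2\}$ and $t\in[4W]$;
\item $2Wg\le m$ \emph{targets} $(b,i,r)$, with $b\in\{1,2\}$, $W<i\le2W$ and $r\in[g]$.
\end{itemize}
Let $B$ be the matrix with entry $(-1)^{b+b'}H_{it}$ in row $(b,i,r)$ and column $(b',t)$. Its columns sum to zero. Its tensor product form gives $\|B\|\le2\pi\sqrt g$. Put $\beta=\delta/(2\pi\sqrt g)$ and $C'=C/(1+\delta)$. Let $\xi$ be the unit vector that is zero on the baits and a positive constant on the targets. Listing the baits first, define
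\[
K=C'\begin{pmatrix}I&\beta B^T\\ \beta B&I\end{pmatrix}-(C'-c)\,\xi\xi^T,
\qquad
\mu_j=\begin{cases}2,&j\text{ a bait},\\ 1,&j\text{ a target}.\end{cases}
\]
Since the columns of $B$ sum to zero, $K\xi=c\,\xi$. The other eigenvalues lie in $[C'(1-\delta),C'(1+\delta)]\subseteq[c,C]$. Weight $1/c$ on every target gives $\OPT\ge Wg/c$.

The stream presents all elements with $b=1$ and then all elements with $b=2$. Within each stage the baits arrive in order of $t$, and the targets $(b,i,\cdot)$ immediately follow the bait $(b,i)$.

\emph{The run of ProtoStream.} The first element has derivative $G=2$, so the grid never changes and every threshold lies in $(0,2]$. We claim that each run holds exactly the baits seen so far. If it does, each of them has weight $2/C'$. The next bait then has derivative $2$ and is accepted.

Write $h(u)=\sum_{d=1}^u1/d$. On arrival, the target $(1,i,r)$ has derivative $1-2\beta h(i-1)$. The target $(2,i,r)$ has derivative
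\[
1-2\beta\Big(h(i-1)-\sum_{t=1}^{4W}H_{it}\Big)=1-2\beta\,h(4W-i).
\]
Both $i-1$ and $4W-i$ are at least $W$. So both derivatives are at most $1-2\beta\ln W\le1-\beta\ln m\le0$. Every target is rejected, which proves the claim.

The singleton kept by ProtoStream is also a bait. The output therefore has value $16W/C'$, and the ratio is at most
\[
\frac{16c}{gC'}=O\left(\frac{c}{\delta^2C\log^2m}\right).
\]

\emph{The run of Streak.} Streak returns the best singleton or the best of several runs. Each run appends an element if its marginal gain in $f$ reaches a fixed positive threshold. These thresholds depend on the largest singleton value seen so far. A bait has singleton value $2/C'$. A target $j$ has singleton value at most $1/C'$, since $K_{jj}\ge C'/2$. So the thresholds are fixed from the first arrival, and those above $2/C'$ accept nothing. Any other threshold accepts every bait. It rejects every target, because an element with non-positive derivative has marginal gain zero. The same bound follows. \qed

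\end{document}
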